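# Curvature and global convergence of the proximal algorithm with quasidistances for multiobjective quasiconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact proximal point algorithm for quasiconvex multiobjective minimization on a complete $n$-dimensional Riemannian manifold, regularized by a quasidistance $q$ with $\alpha d\le q\le\beta d$. We prove that the iterates either have finite length or go to infinity. Suppose further that some point is at least as good as every iterate. If the sectional curvature is nonnegative, the iterates converge, and their length is at most $C(n,\beta/\alpha)$ times the initial distance to that point. For $n\ge2$ they still converge if the curvature is at least $-c/(r^2\log r)$ outside a compact set, where $c=1/(n-1)$ and $r$ is the distance to a fixed point. This statement fails for every $c>1$. On a rotationally symmetric Hadamard surface, convergence holds for all such data if and only if the surface is parabolic. In hyperbolic spaces, an arbitrarily small asymmetry can send the iterates of a solvable convex problem to infinity.

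**Mathematics Subject Classification.** 90C29, 90C26, 53C20, 53C23.

**Keywords.** Proximal point algorithm, quasidistances, quasiconvex functions, finite length, Alexandrov spaces, parabolic surfaces.

## 1. Introduction

The proximal point method of Martinet [11] and Rockafellar [19] was extended to vector optimization by Bonnel *et al.* [2] and to Hadamard manifolds by Ferreira and Oliveira [8]. Papa Quiroz *et al.* [14] proved convergence of the whole sequence for quasiconvex multiobjective problems on Hadamard manifolds. These results rest on Fejér monotonicity: an exact step does not increase the distance to a point that is better than all the iterates.

Models with costs to move replace the distance $d$ by a nonsymmetric quasidistance $q$, and Fejér monotonicity is then lost. Moreno *et al.* [13] recovered convergence for one objective under the Kurdyka–Łojasiewicz (KL) condition. Bento *et al.* [1] used the same condition on general manifolds. For several objectives, Rocha *et al.* [18] and Papa Quiroz, Rocha, Oliveira and Gregório [15] described the accumulation points. Section 8 of [15] asks which conditions on the quasidistance, the manifold and the objectives give global convergence. It suggests bounded curvature and the KL condition.

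The closest geometric results concern self-contracted curves, which approach each of their later points monotonically. Bounded curves of this kind have finite length in Euclidean spaces [5, 10], Riemannian manifolds [7], finite-dimensional normed spaces [20] and finite-dimensional Alexandrov spaces [9]. Quasidistance iterates need not be self-contracted, and some natural relaxations of that property allow infinite length [6].

We answer the question of [15] for the exact algorithm. Assume that $\alpha d\le q\le\beta d$ and that the objectives are quasiconvex, locally Lipschitz and nonnegative. Let $E$ be the set of points at least as good as every iterate. Convergence requires $E\neq\emptyset$, and for one objective $E$ contains all minimizers. We prove the following.

1. On every complete manifold, a sequence with an accumulation point has finite length and converges (Theorem 2). No KL condition is needed.
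2. In nonnegative curvature, $E\ne\emptyset$ implies that the length is at most $C(n,\beta/\alpha)\,d(x^0,E)$. The constant is the same for all such manifolds (Theorem 3).
3. The condition $E\neq\emptyset$ implies convergence if the curvature is at least $-1/((n-1)r^2\log r)$ far from a fixed point (Theorem 4). This decay rate is optimal for every $n\geq2$, and the constant is optimal for $n=2$ (Corollary 1).
4. On a rotationally symmetric Hadamard surface, $E\ne\emptyset$ always implies convergence exactly when the surface is parabolic, that is, when Brownian motion is recurrent (Theorem 5).

Thus nonpositive curvature, which guarantees convergence when $q=d$, does not do so for quasidistances, whereas nonnegative curvature does. The main tool is an inequality for nested convex sets (Theorem 1) that needs no upper curvature bound and no bound on the injectivity radius.

Sections 2 and 3 contain preliminaries, and Section 4 proves this inequality. Section 5 gives the convergence results and Section 6 their sharpness. Sections 7 and 8 contain an economic interpretation and conclusions.

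## 2. Riemannian geometry tools

Throughout, $M$ is a connected complete Riemannian manifold of dimension $n$, with sectional curvature $\sec$. The closed ball is denoted by $B(x,r)$. A *segment* is a minimizing geodesic. A *velocity from $x$ to $y$* is a vector $v\in T_xM$ with $\exp_xv=y$ and $\|v\|=d(x,y)$.

A set is *convex* if it contains every segment between two of its points. A function is *quasiconvex* if its sublevel sets are convex. These conditions are weaker than those of [15], where all geodesics are used. For closed sets $C'\subset C$ and $x\in C'$, put
$$\operatorname{exc}(C,C';x,r)=\max\{d(y,C'):y\in C\cap B(x,r)\}\le r .$$

We use two standard facts [16].

*First variation.* If two distinct points move along geodesics with velocities $\xi,\xi'$, the right derivative of their distance is the minimum of $-\langle\xi,e\rangle-\langle\xi',e'\rangle$ over the segments joining them. Here $e,e'$ are the inward unit tangents at the two ends.

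*Hessian comparison.* Let $\rho=d(p,\cdot)$. If $\sec\ge-k^2$ along the segments from $p$ to $x$, then $\operatorname{Hess}(\rho^2/2)\le k\rho\coth(k\rho)$ at $x$. Also, a bound $\operatorname{Hess}\rho\le g(\rho)$ with $g>0$, valid where $\rho=\rho_0$, persists for $\rho\ge\rho_0$ if $g'+g^2\ge-\sec$ there. At cut points these bounds hold in the support sense, which suffices to integrate them along geodesics.

**Definition 1.** A set $B\subset M$ satisfies $(T_\varepsilon)$ if
$$d(y,z)^2\le\|v-w\|^2+\varepsilon\|v\|\|w\|\tag{1}$$
for all $x,y,z\in B$ and all velocities $v,w$ from $x$ to $y,z$.

**Lemma 1.**

(a) *If $\sec\ge-k^2$ on $B(o,4R)$, then $B(o,R)$ satisfies $(T_{3k^2R^2})$.*

(b) *A ball of total absolute curvature $\omega$ in a Hadamard surface satisfies $(T_{2\omega})$.*

*Proof.* (a) We may assume $\|v\|\le\|w\|$. Let $h(s)=d(z,\exp_x sv)^2$ for $s\in[0,1]$. The segments from $z$ to $\exp_xsv$ have length at most $3R$ and lie in $B(o,4R)$. Since $t\coth t\le1+t^2/3$, we have $h''\le2(1+3k^2R^2)\|v\|^2$. Also $h'(0+)\le-2\langle v,w\rangle$. Integration gives (1).

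(b) Each angle of a triangle is at most its Euclidean comparison angle. By Gauss–Bonnet, the three differences have sum at most $\omega$. Apply the law of cosines. □

**Lemma 2.** *Let $B(x,r)$ satisfy $(T_\varepsilon)$, and let $v,w$ be velocities from $x$ to $y,z\in B(x,r)$.*

(a) *If $z\ne x$, then*
$$d(z,y)\le d(z,x)-\Big\langle \frac{w}{\|w\|},v\Big\rangle+\frac12\Big(\frac{\|v\|}{\|w\|}+\varepsilon\Big)\|v\|.$$

(b) *If $0<b\le1$ and $\varepsilon\le3b^2/4$, a subset of $B(x,r)$ with mutual distances at least $br$ has at most $(5/b)^n$ points.*

(c) *For $0<s\le1$, the points $y_s=\exp_xsv$ and $z_s=\exp_xsw$ satisfy*
$$d(y_s,z_s)\ge s\big(d(y,z)-3\sqrt\varepsilon\,r\big).$$

*Proof.* For (a), combine (1) with $2\|w\|\,d(y,z)\le d(y,z)^2+\|w\|^2$. In (b), the corresponding velocities are $br/2$-separated by (1), so a Euclidean volume count applies.

For (c), apply (1) twice with vertex $y_s$. For every $p\in B(x,r)$ this gives
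$$(1-s)d(p,x)^2+s\,d(p,y)^2\le d(p,y_s)^2+s(1-s)\|v\|^2+2\varepsilon sr\,d(p,y_s).$$
Take $p=z$, and then use the analogous inequality for the segment to $z$ with $p=y_s$. Together they give $d(y_s,z_s)^2\ge s^2(d(y,z)^2-8\varepsilon r^2)$. □

A map is *noncontracting* if it does not decrease any distance. Besides Gromov's compactness theorem, we need the following results.

**(M1)** [3, Section 1.6] A noncontracting map of a compact metric space into itself is a surjective isometry.

**(M2)** [4], [3, Chapter 10] Let $X$ be a complete geodesic space of finite Hausdorff dimension. Suppose that, at each point, the three comparison angles determined by any three other points have sum at most $2\pi$. Thus $X$ is an Alexandrov space of nonnegative curvature. For $o\in X$, the spaces $(\lambda X,o)$ converge as $\lambda\to\infty$ to the Euclidean cone $T_oX$ over the compact space of directions $\Sigma$. In this cone,
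$$d(u,v)^2=|u|^2+|v|^2-2\langle u,v\rangle,\qquad\langle u,v\rangle=|u||v|\cos\angle(u,v).$$
There is a noncontracting map from the unit ball of $(X,o)$ into that of $T_oX$.

**(M3)** (Milka's lemma, see [17, Section 1.3].) In this situation, each $u\in\Sigma$ has a *polar* direction $u^*\in\Sigma$, meaning that $\langle u,v\rangle+\langle u^*,v\rangle\ge0$ for all $v\in\Sigma$.

## 3. Quasidistances on Riemannian manifolds

**Definition 2.** A *quasidistance* is a function $q:M\times M\to\mathbb R_+$ that satisfies the triangle inequality and has $q(x,y)=q(y,x)=0$ exactly when $x=y$.

As in [15], we consider quasidistances for which there are $\alpha,\beta>0$ with
$$\alpha\, d(x,y)\le q(x,y)\le\beta\, d(x,y)\qquad\text{for all }x,y\in M.\tag{2}$$
Each function $q(\cdot,y)$ is then $\beta$-Lipschitz.

**Example 1.** If $g:M\to\mathbb R$ is $1$-Lipschitz and $0<\delta<1$, then
$$q(x,y)=d(x,y)-\delta\,\big(g(x)-g(y)\big)\tag{3}$$
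is a quasidistance satisfying (2) with $\alpha=1-\delta$ and $\beta=1+\delta$.

## 4. An inequality for nested convex sets

A *chain* consists of closed convex sets $C_0\supset\dots\supset C_T$ in $M$ and points $x_t\in C_t$. For $s\le t$, put
$$G(s,t)=\sum_{i=s}^{t-1}d(x_i,C_{i+1}),\qquad L(s,t)=\sum_{i=s}^{t-1}d(x_i,x_{i+1}).$$
Write $G=G(0,T)$ and $L=L(0,T)$. Clearly $G\le L$. We show that the coefficient of $L$ can be made arbitrarily small, at a cost that involves only the first and last sets.

**Theorem 1.** *For each $n$ and $\eta>0$ there is $\varepsilon\in(0,1/4]$, depending only on $n$ and $\eta$, with the following property. If all points of a chain lie in $B(x_T,\varepsilon R)$ and $B(x_T,R/\varepsilon)$ satisfies $(T_\varepsilon)$, then*
$$G\le\eta L+\varepsilon^{-1}\operatorname{exc}(C_0,C_T;x_T,R).$$

Like Manselli and Pucci [10], who used the mean width, we use a monotone functional of the sets. Ours is built from packings. Rescaling where the shape of a space changes is a familiar device in comparison geometry; see for example [21].

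Given $\sigma,\mu,w>0$ and an integer $N\ge2$, define
$$\Phi_{N,w}(y,C)=\max_{\substack{0\le r\le\sigma\\ z_1,\dots,z_N\in C}}\ \min\Big\{\mu r,\ \ \min_{i\ne j}d(z_i,z_j)-wr,\ \ r-\max_i d(y,z_i)\Big\}.$$
This function is $1$-Lipschitz in $y$ and nondecreasing in the closed set $C$. If $y\in C$, it is nonnegative, so the optimal points $z_i$ lie in $B(y,\sigma)$.

**Lemma 3.** *Given $n$ and $b\in(0,1)$, there are $\mu,c,\varepsilon_0\in(0,1)$ and finitely many pairs $(N,w)$ such that, for every $\sigma>0$, the mean $\Phi$ of the functions $\Phi_{N,w}$ has the following property. If $C'\subset C$ are closed and convex, $y\in C'$, $B(y,\sigma)$ satisfies $(T_{\varepsilon_0})$ and $0<\rho\le\sigma/2$, then*
$$\operatorname{exc}(C,C';y,\rho)\le b\rho+c^{-1}\big(\Phi(y,C)-\Phi(y,C')\big).$$

*Proof.* Put $N_0=\lceil(10/b)^n\rceil$, $\mu=b/(8N_0)$, $\varepsilon_0=\mu^2/9$ and $w_i=b-4\mu i$. Use the $N_0^2$ pairs $(N,w_i-2\mu)$ with $2\le N\le N_0+1$ and $0\le i<N_0$.

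We may assume that some $z\in C\cap B(y,\rho)$ has $d(z,C')\ge b\rho$. Let $n_i$ be the largest number of points of $C'\cap B(y,\rho)$ with mutual distances at least $w_i\rho$. Lemma 2(b) gives $1\le n_0\le\dots\le n_{N_0}\le N_0$, so $n_i=n_{i+1}$ for some $i$. Take $N=n_i+1$ and $w=w_i-2\mu$.

Add $z$ to a family realizing $n_i$, and take $r=\rho/(1-\mu)$. This shows that
$$\Phi_{N,w}(y,C)\ge\mu r\ge\mu\rho+\mu^2\rho.$$

Suppose that $\Phi_{N,w}(y,C')>\mu\rho$. Then, for some $r>\rho$, the set $C'\cap B(y,r)$ has $N$ points with mutual distances at least $wr$. Contract them towards $y$ by the factor $\rho/r$. By Lemma 2(c), we obtain $N$ points of $C'\cap B(y,\rho)$ with mutual distances at least $w_{i+1}\rho$, which is impossible.

Hence $\Phi(y,C)-\Phi(y,C')\ge\mu^2\rho/N_0^2$. Take $c=\mu^2/N_0^2$. □

*Proof of Theorem 1.* By scaling, take $R=1$, and put $H=\operatorname{exc}(C_0,C_T;x_T,1)$. Call a chain in an $n$-manifold *$\varepsilon$-bad* if it satisfies the hypotheses with this $\varepsilon$ and
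$$G>(\eta-\varepsilon)L+H/\varepsilon.\tag{4}$$
If the theorem is false, there are $\varepsilon$-bad chains for arbitrarily small $\varepsilon$.

**Step 1: a maximal limit cone.** Let $\mathcal X$ be the set of pointed Gromov–Hausdorff limits of $(C_T,x_T)$ along sequences of $\varepsilon$-bad chains with $\varepsilon\to0$. By Lemma 2(b), every such sequence has a convergent subsequence, and the limits are uniformly doubling. A diagonal argument then shows that $\mathcal X$ is compact.

The sets $C_T$ are geodesic spaces. By (1), their comparison angles exceed the corresponding Riemannian angles by at most $o(1)$. So (M2) applies to every member of $\mathcal X$. Multiplying distances by $\lambda\ge1$ turns an $\varepsilon$-bad chain into a $\lambda\varepsilon$-bad one. Therefore $(X,o)\in\mathcal X$ implies $T_oX\in\mathcal X$.

Write $X\le X'$ if the closed unit ball of $X$ admits a noncontracting map into that of $X'$. This preorder is closed, as one sees by taking pointwise limits of maps along an ultrafilter. Compactness and Zorn's lemma give a maximal element of $\mathcal X$. By (M2) we may take it to be a cone, with vertex $o$, unit ball $K$ and unit sphere $\Sigma$, possibly empty. By maximality and (M1):

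$(*)$ *If $K$ admits a noncontracting map into the unit ball $K'$ of a member of $\mathcal X$, then $K'$ is isometric to $K$.*

Fix a sequence of $\varepsilon$-bad chains converging to this cone, and omit its index. From now on, "eventually" and $o(1)$ refer to this sequence and are uniform in all points and indices involved. For each $u\in K$, choose $p_u\in C_T\cap B(x_T,1)$ converging to $u$, with $p_o=x_T$.

For $0<r\le1/2$, let $K_t(r)$ be $C_t\cap B(x_t,r)$ with distances divided by $r$. Let $p_u'\in K_t(r)$ be the point at fraction $r/(1+\varepsilon)$ of a segment from $x_t$ to $p_u$. Suppose that $K_t(r)\to K'$ along a subsequence, where $t$ and $r$ may vary. By Lemma 2(c), limits along an ultrafilter define a noncontracting map
$$\iota:K\to K',\qquad\iota(u)=\lim p'_u,\qquad\iota(o)=\lim x_t.\tag{5}$$

**Step 2: a function adapted to the cone.** Choose a polar $u^*$ for each $u\in\Sigma$, and call $u$ *flat* if $\langle u,u^*\rangle=-1$. For flat $u$, polarity and the triangle inequality for angles give
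$$\langle u,\cdot\rangle+\langle u^*,\cdot\rangle=0.\tag{6}$$
Give a flat $u$ the neighbourhood $\{v:\langle u,v\rangle>3/4\}$. Give any other $u$ the neighbourhood $\{v:\langle u,v\rangle+\langle u^*,v\rangle>0\}$. Take a finite subcover of $\Sigma$, with flat centres $U_0$ and other centres $U_1$. By compactness, there is $A>0$ such that
$$P(v)=A\sum_{u\in U_1}\big(\langle u,v\rangle+\langle u^*,v\rangle\big)$$
satisfies, for each $v\in\Sigma$,
$$P(v)\ge3\quad\text{or}\quad\langle u,v\rangle>3/4\ \text{ for some }u\in U_0.\tag{7}$$
For $u\in U_0$, (6) gives $P(u)+P(u^*)=0$. Since $P\ge0$, it follows that $P(u^*)=0$. On $M$, define
$$\psi=A\sum_{u\in U_1}\big(d(p_u,\cdot)+d(p_{u^*},\cdot)\big).$$
This function is $A_1$-Lipschitz, where $A_1=2A|U_1|$. Put $\Lambda=A_1+4$.

**Step 3: stable scales.** Given $\theta>0$, call $r\in(0,1/2]$ *stable at $t$* if the Gromov–Hausdorff distance from $K_t(r)$ to $K$ is less than $\theta$, and *unstable* otherwise.

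We claim that, for some $\theta>0$, the following holds eventually. If $y\in C_t$, $r=d(x_t,y)$ and $\Lambda r$ is stable at $t$, then
$$\psi(y)\le\psi(x_t)-2r\quad\text{or}\quad d(p_u,y)\le d(p_u,x_t)-r/2\ \text{ for some }u\in U_0.\tag{8}$$

Otherwise, take counterexamples along a subsequence with $\theta\to0$. Then $K_t(\Lambda r)\to K$, so the map (5) is a surjective isometry by (M1). Hence $y$ converges to $\iota(v/\Lambda)$ for some $v\in\Sigma$. Since $p_u'$ lies on a segment from $x_t$ to $p_u$, for each $u\in\Sigma$ we obtain
$$\lim\frac{d(p_u,y)-d(p_u,x_t)}r\le\lim\frac{d(p'_u,y)-d(p'_u,x_t)}r=\Lambda\big(d(u,v/\Lambda)-1\big)\le-\langle u,v\rangle+\frac1{2\Lambda}.$$
Together with (7), this gives one of the inequalities (8) strictly in the limit, a contradiction. Fix such a $\theta$.

**Step 4: unstable scales.** There is $\gamma\in(0,\min\{\eta,1\})$ for which the following holds eventually. If $r$ is unstable at $t$ and $x_s,\dots,x_t\in B(x_t,\gamma r)$, then
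$$G(s,t)\le(\eta-\gamma)L(s,t)+\gamma^{-1}\operatorname{exc}(C_s,C_t;x_t,r).\tag{9}$$

Otherwise, take counterexamples along a subsequence with $\gamma\to0$ and $\varepsilon\le\gamma$. After division of distances by $r$, these subchains are $\gamma$-bad. So a limit $K'$ of $K_t(r)$ is the unit ball of a member of $\mathcal X$. By (5) and $(*)$, it is isometric to $K$. This contradicts instability.

Fix $\gamma$. Put $\rho_t=0$ if no scale is unstable at $t$. Otherwise, let $\rho_t$ be an unstable scale greater than half the supremum of the unstable scales. Every scale in $(2\rho_t,1/2]$ is then stable at $t$. Note that (9) also holds for $r=\rho_t=0$, since in that case $G(s,t)=L(s,t)=0$.

**Step 5: locating a maximizer.** Apply Lemma 3 with $b=\gamma^3/16$ and $\sigma=\sqrt\varepsilon$, and put $\tau=c\gamma^2/16$. The constants $c$ and $\tau$ do not vary along the sequence. Define
$$V_t(y)=\psi(y)+\Phi(y,C_t)-\tau\, d(x_t,y),$$
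and let $y_t$ maximize $V_t$ on $C_t\cap B(x_t,\sigma)$. We claim that eventually
$$d(x_t,y_t)\le\rho_t.\tag{10}$$

Suppose that $r=d(x_t,y_t)>\rho_t$. Then $\Lambda r$ is stable at $t$, so (8) applies to $y_t$. Its first alternative gives $V_t(y_t)<V_t(x_t)$, because $\Phi$ is $1$-Lipschitz. Hence the second alternative holds, for some $u\in U_0$.

For $z\in B(x_T,3\sigma)$ and $v\in\Sigma$, let $\xi_v(z)$ be the unit initial tangent of any segment from $z$ to $p_v$. Inequality (1) gives
$$\langle\xi_v(z),\xi_{v'}(z)\rangle\le\langle v,v'\rangle+o(1).\tag{11}$$
In particular, $\xi_{u^*}=-\xi_u+o(1)$.

Let $z\ne z'$ lie in $B(x_T,3\sigma)$, and let $e,e'$ be the inward unit tangents of a segment joining them. Lemma 2(a) gives
$$d(p_v,z')\le d(p_v,z)-\big(\langle\xi_v(z),e\rangle-o(1)\big)\,d(z,z').\tag{12}$$
Adding the same inequality with $z$ and $z'$ exchanged, we get $\langle\xi_v(z),e\rangle+\langle\xi_v(z'),e'\rangle\le o(1)$. Using both $v=u$ and $v=u^*$, we conclude that
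$$\langle\xi_{u^*}(z),e\rangle+\langle\xi_{u^*}(z'),e'\rangle=o(1).\tag{13}$$

Now move $y_t$, together with all the optimal points in the definition of $\Phi(y_t,C_t)$, at unit speed along segments towards $p_{u^*}$. Coincident points use the same segment. All the points remain in $C_t$. The first variation formula gives the following initial rates.

- By (13), all mutual distances change at rate $o(1)$. So $\Phi(\cdot,C_t)$ decreases at rate at most $o(1)$.
- By (11), the derivative of $\psi$ is at least $-P(u^*)-o(1)=-o(1)$.
- Apply (12) with $z=y_t$, $z'=x_t$ and $v=u$. By (8), it gives $\langle\xi_u(y_t),e\rangle\le-1/2+o(1)$. So the distance to $x_t$ decreases at rate at least $1/2-o(1)$.

The moving point stays in $B(x_t,\sigma)$, and $V_t$ increases at rate at least $\tau/2-o(1)>0$. This contradiction proves (10).

**Step 6: summation.** Put $t_0=T$. Given $t_j$, let $t_{j+1}$ be the largest $s<t_j$ with $d(x_s,x_{t_j})>\gamma\rho_{t_j}$. Let $t_J$ be the first of these indices for which no such $s$ exists. For $j<J$, put
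$$r_j=d(x_{t_{j+1}},x_{t_j})/\gamma,\qquad h_j=\operatorname{exc}(C_{t_{j+1}},C_{t_j};x_{t_j},r_j).$$
Then $\rho_{t_j}<r_j\le2\varepsilon/\gamma=o(\sigma)$ and $\sum r_j\le L/\gamma$.

Apply (9) with $r=\rho_{t_j}$ on each interval $[t_{j+1}+1,t_j]$, and with $r=\rho_{t_J}$ on $[0,t_J]$. The remaining terms of $G$ satisfy $d(x_{t_{j+1}},C_{t_{j+1}+1})\le h_j$. Therefore
$$G\le(\eta-\gamma)L+\frac H\gamma+\frac2\gamma\sum_{j<J}h_j.\tag{14}$$

Put $\Delta_j=\Phi(y_{t_j},C_{t_{j+1}})-\Phi(y_{t_j},C_{t_j})$. By (10), $B(x_{t_j},r_j)\subset B(y_{t_j},2r_j)$. Lemma 3 then gives
$$h_j\le2br_j+\Delta_j/c.\tag{15}$$
Moreover, $y_{t_j}$ is admissible in the maximization of $V_{t_{j+1}}$, and
$$V_{t_{j+1}}(y_{t_j})\ge V_{t_j}(y_{t_j})+\Delta_j-\tau\, d(x_{t_{j+1}},x_{t_j}).$$
If $J\ge1$, summing these inequalities shows that $y=y_{t_{J-1}}$ satisfies
$$V_{t_J}(y)\ge V_T(y_T)+\sum\Delta_j-\tau L.$$

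Replace $y$, and the optimal points in $\Phi(y,C_{t_J})$, by nearest points of $C_T$. Each point moves by at most $H$. The replacement of $y$ lies in $B(x_T,\sigma)$, because $d(y,x_T)=o(\sigma)$. It follows that
$$V_{t_J}(y)\le V_T(y_T)+(A_1+4)H+\tau L.$$
Hence $\sum\Delta_j\le2\tau L+(A_1+4)H$, which is also true for $J=0$.

Substituting this and (15) into (14), we obtain
$$G\le(\eta-\gamma/2)L+C_*H,$$
with $C_*$ constant along the sequence. This contradicts (4) for small $\varepsilon$. □

## 5. The algorithm

Consider the problem $\min\{F(x):x\in M\}$, where $F=(F_1,\dots,F_m)$ and $\preceq$ is the componentwise order. We assume:

**(A1)** $q$ is a quasidistance satisfying (2).

**(A2)** Each $F_i$ is quasiconvex.

**(A3)** Each $F_i$ is locally Lipschitz.

**(A4)** $0\preceq F$.

We do not impose assumption (A5) of [15], the boundedness of the initial sublevel set, unless we say so.

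### Exact proximal point algorithm with quasidistance

1. Choose $x^0\in M$, unit vectors $z^k\in\mathbb R^m_+$ and numbers $\lambda_k>0$.
2. Given $x^k$, put $\Omega_k=\{x:F(x)\preceq F(x^k)\}$ and choose
$$x^{k+1}\in\operatorname*{argmin}_{x\in\Omega_k}\Big\{\langle F(x),z^k\rangle+\frac{\lambda_k}2q^2(x,x^k)\Big\}.\tag{16}$$

This is subproblem (12) of [15]. Its objective is continuous and coercive, so a minimizer exists. The sets $\Omega_k$ are closed, convex and nested. Put $E=\bigcap_k\Omega_k$. Every accumulation point of $\{x^k\}$ belongs to $E$.

**Definition 3.** Let $\kappa\ge1$. A sequence with $x^{k+1}\in\Omega_k$ is *$\kappa$-oblique* if
$$d(x^k,x^{k+1})\le\kappa\, d(x^k,\Omega_{k+1})+a_k,\tag{17}$$
where $a_k\ge0$ and $a:=\sum a_k<\infty$.

**Proposition 1.** *Under (A1)–(A4), every sequence generated by (16) is $(\beta/\alpha)$-oblique with $a=0$. Suppose also that $\{\lambda_k\}$ is bounded and $x^k\to\hat x$. Then $\hat x$ is Pareto–Clarke critical: no direction makes all the Clarke derivatives $F_i^\circ(\hat x,\cdot)$ negative. If, in addition, $F$ is convex and $\{z^k\}$ has an accumulation point with positive entries, then $\hat x$ is Pareto efficient.*

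*Proof.* For $y\in\Omega_{k+1}$, minimality in (16) gives $q(x^{k+1},x^k)\le q(y,x^k)$. Now (2) gives (17).

The remaining assertions follow as in [15]; we give the argument without (A5). Put $q_k=q(x^{k+1},x^k)$, so that $\lambda_kq_k\to0$. If all $F_i^\circ(\hat x,v)$ were negative, the curves $x^{k+1}+tv$ in a chart would decrease every $F_i$ at a fixed positive rate for large $k$. They would stay in $\Omega_k$ and increase the regularization at rate $O(\lambda_kq_k)$. This contradicts (16).

If $F$ is convex and $F(y)\preceq F(\hat x)$, moving from $x^{k+1}$ towards $y$ gives
$$\langle F(x^{k+1})-F(y),z^k\rangle\le\beta\lambda_kq_k\,d(x^{k+1},y)\to0.$$
A positive accumulation point of the weights then forces $F(y)=F(\hat x)$. □

The convergence theorems below concern all oblique sequences, under (A2) and (A3). Fix $\kappa$, and take $\varepsilon$ from Theorem 1 with $\eta=1/(2\kappa)$. Suppose that $x^k,\dots,x^l\in B(x^l,\varepsilon R)$ and that $B(x^l,R/\varepsilon)$ satisfies $(T_\varepsilon)$. Theorem 1 and (17) give
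$$\sum_{i=k}^{l-1}d(x^i,x^{i+1})\le\frac{2\kappa}\varepsilon\operatorname{exc}(\Omega_k,\Omega_l;x^l,R)+2\sum_{i=k}^{l-1}a_i.\tag{18}$$
Put $c_0=\varepsilon^3/(24\kappa)$.

**Lemma 4.** *Suppose that $B(x^k,R)$ satisfies $(T_\varepsilon)$, that $\sum_{i\ge k}a_i\le c_0R$, and that $x^l\notin B(x^k,R)$ for some $l>k$. Then some $y\in\Omega_k\cap B(x^k,R)$ has $d(y,\Omega_l)\ge c_0R$.*

*Proof.* Put $h=\operatorname{exc}(\Omega_k,\Omega_l;x^k,R)$ and $D=\varepsilon^2R/4$. Let $i+1\le l$ be the first index after $k$ with $d(x^{i+1},x^k)>D$. Apply (18) on $[k,i]$ with radius $\varepsilon R/2$, and apply (17) to step $i$. We obtain
$$D\le3\kappa h/\varepsilon+2c_0R\le3\kappa h/\varepsilon+D/2.$$
Hence $h\ge c_0R$. □

**Theorem 2.** *On any complete Riemannian manifold, a $\kappa$-oblique sequence either has finite length, and so converges, or eventually leaves every compact set. In particular, it converges if $\Omega_0$ is bounded.*

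*Proof.* Let $\hat x$ be an accumulation point. By Lemma 1(a), small balls about $\hat x$ satisfy $(T_\varepsilon)$.

Suppose that the sequence does not converge. For some small $R$, there are indices $k_1<l_1<k_2<\cdots$ with $x^{k_j}\in B(\hat x,R)$ and $x^{l_j}\notin B(\hat x,2R)$. For large $j$, Lemma 4 gives $y_j\in\Omega_{k_j}\cap B(\hat x,2R)$ with $d(y_j,\Omega_{l_j})\ge c_0R$. These infinitely many points are $c_0R$-separated, which contradicts compactness.

So $x^k\to\hat x$. Applying (18) to a tail of the sequence bounds its length. □

It remains to decide when the sequence can escape although $E\ne\emptyset$. The next three theorems use the following construction.

Fix $p\in E$, and write $\rho=d(p,\cdot)$. Choose $r_0>\rho(x^0)+2a/c_0$, and put $\Lambda=8(\kappa+2)$ and $r_j=\Lambda^jr_0$. For $j\geq1$, let $k_j$ be the first index with $\rho(x^{k_j})\ge r_j$, if there is one. By (17), $\rho(x^{k+1})\le(1+\kappa)\rho(x^k)+a_k$. Hence $\rho(x^{k_j})\le r_{j+1}/8$.

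Let $0<b\le1/2$. Suppose that $k_{j+1}$ exists, that $a\le c_0br_j$, and that $B_j=B(x^{k_j},br_j)$ satisfies $(T_\varepsilon)$. Lemma 4 gives $y_j\in\Omega_{k_j}$ with
$$r_j/2\le\rho(y_j)\le r_{j+1}/4,\qquad d(y_j,\Omega_{k_{j+1}})\ge c_0br_j.$$
Let $\gamma_j$ be a unit-speed segment from $p$ to $y_j$. For $i>j$, the segment $\gamma_i$ is longer than $\gamma_j$ and lies in $\Omega_{k_{j+1}}$. Thus, whenever both segments are defined,
$$d(y_j,\gamma_i)\ge c_0br_j\qquad(i>j).\tag{19}$$

**Theorem 3.** *There is a constant $C(n,\kappa)$ with the following property. If $\sec\ge0$ on $M$, every $\kappa$-oblique sequence with $E\ne\emptyset$ converges and satisfies*
$$\sum_{k=0}^\infty d(x^k,x^{k+1})\le C(n,\kappa)\big(d(x^0,E)+a\big).$$

*Proof.* Every ball satisfies $(T_0)$. Take $b=1/2$. By (19) and (1) at $p$,
$$\|\gamma_i'(0)-\gamma_j'(0)\|\ge2c_0/\Lambda.$$
The number of such unit vectors is bounded in terms of $n$ and $\kappa$. So the whole sequence lies in $B(p,C'r_0)$, with $C'=C'(n,\kappa)$.

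Apply (18) with $k=0$, arbitrary $l$ and $R=2C'r_0/\varepsilon$, and bound the excess by $R$. Finally, take the infimum over $r_0$ and $p$. □

**Theorem 4.** *Let $n\ge2$, $o\in M$ and $r=d(o,\cdot)$. Suppose that, outside a compact set,*
$$\sec\ge-\frac1{(n-1)\,r^2\log r}.$$
*Then every $\kappa$-oblique sequence with $E\neq\emptyset$ has finite length and converges.*

*Proof.* By Theorem 2, it suffices to exclude $\rho(x^k)\to\infty$. In that case, take $b=1/8$. By Lemma 1(a), $B_j$ satisfies $(T_\varepsilon)$ for all large $j$, so (19) holds for these $j$.

We estimate how fast segments from $p$ separate. Put $\nu=1/(n-1)$ and
$$\mu(t)=1+\frac\nu{\log t}+\frac2{\log^2t}+\frac B{\sqrt t},\qquad B\ge0.$$
For $t\ge e^8$, the function $g=\mu/t$ satisfies
$$t^2(g'+g^2)\ge t\mu'+\mu-1\ge\frac\nu{\log t}+\frac1{2\log^2t}.$$
Since $|r-\rho|\le d(o,p)$, there is $\rho_0\geq e^8$, independent of $B$, such that $g'+g^2\ge-\sec$ where $\rho\ge\rho_0$. Choose $B$ so large that $\operatorname{Hess}\rho\le g(\rho_0)$ where $\rho=\rho_0$. Hessian comparison gives $\operatorname{Hess}(\rho^2/2)\le\mu(\rho)$ for $\rho\ge\rho_0$.

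Consider two unit-speed segments from $p$ with initial angle $\vartheta>0$. Let $u(t)$ be the distance between their points at time $t$. As $\exp_p$ is Lipschitz on bounded sets, $u(2\rho_0)\le C_1\vartheta$.

Suppose that $t\ge2\rho_0$ is interior to both segments and that $u(t)\le t$. A segment joining the two points lies in $\{\rho\ge t/2\}$. Along it, $h=\rho^2/2$ satisfies $h''\le\mu(t/2)$, and $\rho$ is smooth near both ends. The first variation formula gives, for the right derivative,
$$u'(t)\le\frac{h'(u(t))-h'(0)}t\le\frac{\mu(t/2)}t\,u(t).$$
Integrating until $u(t)/t$ first reaches $1$, we obtain
$$\min\{u(t)/t,1\}\le C_2\,\vartheta\,(\log t)^\nu\qquad(t\ge2\rho_0).$$

Use this at $t=\rho(y_j)$, together with (19). There is $c>0$ such that $\angle(\gamma_i'(0),\gamma_j'(0))\ge cj^{-\nu}$ for all large $j$ and all $i>j$. The open caps of radius $cj^{-\nu}/2$ about the vectors $\gamma_j'(0)$ are therefore disjoint in $S^{n-1}$. Their volumes are comparable to $1/j$, so their total volume is infinite. This is a contradiction. □

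### Inexact steps

The inexact algorithm of [15] takes $c_1<\lambda_k<c_2$ with $c_1>0$, and finds $x^{k+1}\in\Omega_k$ with
$$e^{k+1}\in\partial^\circ\langle F,z^k\rangle(x^{k+1})+\lambda_k\partial^\circ q^2(\cdot,x^k)(x^{k+1})+\mathcal N_{\Omega_k}(x^{k+1}),\tag{20}$$
$$q^2(x^{k+1},x^k)\le\bar c\,\|F(x^{k+1})-F(x^k)\|.\tag{21}$$
Here $\partial^\circ$ is the Clarke subdifferential and $\mathcal N$ is the normal cone. The $\epsilon$-subdifferential of [15, Definition 1] equals $\partial^\circ$, by positive homogeneity.

**Proposition 2.** *Assume (A1)–(A4), that $\Omega_0$ is bounded, and that each $F_i$ is Clarke regular, for example convex or $C^1$. Assume that $q^2(\cdot,y)$ is convex on a ball of fixed radius about each $y\in\Omega_0$. If*
$$\|e^{k+1}\|\le\sigma\alpha\lambda_k\,q(x^{k+1},x^k)+b_k,\qquad0\le\sigma<1,\quad b_k\ge0,\quad\sum b_k<\infty,$$
*then every sequence satisfying (20) and (21) has finite length and converges.*

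*Proof.* By (21), $q_k=q(x^{k+1},x^k)\to0$. Steps with $q_k\le2b_k/((1-\sigma)\alpha c_1)$ have summable lengths, so they can be absorbed in the errors $a_k$. The same is true of finitely many initial steps.

For any other step, let $\zeta$ be the subgradient of $q^2(\cdot,x^k)$ in (20), and put $N=e^{k+1}-\lambda_k\zeta$. Let $v$ and $w$ be velocities from $x^{k+1}$ to $x^k$ and to a point of $\Omega_{k+1}$ nearest to $x^k$.

Regularity and quasiconvexity give $\langle N,w\rangle\le0$. We also have $\langle\zeta,v\rangle\le-q_k^2$ and $\|\zeta\|\le2\beta q_k$. Hence
$$\langle N,v\rangle\ge(1-\sigma)\lambda_kq_k^2/2,\qquad\|N\|\le3\beta\lambda_kq_k.$$
Compactness of $\Omega_0$ gives $\|v-w\|\le2d(x^k,\Omega_{k+1})$ for large $k$. Since $\langle N,v\rangle\le\|N\|\|v-w\|$, (17) holds with $\kappa=12\beta/(\alpha(1-\sigma))$. Apply Theorem 2. □

**Remark 1.** Condition (13) of [15] allows any bounded relative error, and this is too weak for convergence. In $\mathbb R^2$, take $q=d$, $\lambda_k=1$, $z^k=(1,0)$ and
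$$F(x)=\big((\|x\|^2-1)_+^2,\ \|x\|^2\big).$$
Let $x^k$ have norm $(1+1/(k+1))^{1/2}$ and polar angle $\log(k+1)$. The steps and the gradients of $F_1$ have order $1/k$, and the decrements of $F_2$ have order $1/k^2$. So (20) and (21) hold with $\|e^{k+1}\|=O(q_k)$. Yet the sequence accumulates on the whole unit circle.

## 6. Escape to infinity and parabolic surfaces

Let $S$ be a plane with pole $o$ and smooth metric $dr^2+\varphi(r)^2d\theta^2$, where $\varphi(0)=0$, $\varphi'(0)=1$ and $\varphi''\ge0$. These are the rotationally symmetric Hadamard surfaces, and their curvature is $-\varphi''/\varphi$. By Milnor [12], $S$ is parabolic exactly when $\int_1^\infty dr/\varphi=\infty$.

**Theorem 5.**

(a) *If $\int_1^\infty dr/\varphi=\infty$, every $\kappa$-oblique sequence in $S$ with $E\neq\emptyset$ has finite length and converges.*

(b) *If $\int_1^\infty dr/\varphi<\infty$, let $0<\delta\le1/2$ and $q(x,y)=d(x,y)-\delta(r(x)-r(y))$. There are a convex, Lipschitz, $C^1$ function $f\ge0$ with $f(o)=0$ and a nonempty open set of starting points from which every sequence (16), with $F=f$ and $\lambda_k=1$, goes to infinity.*

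*Proof of (a).* Suppose that the sequence goes to infinity, and use the construction preceding Theorem 3. The numbers $w_j=r_j/\varphi(r_j)$ are nonincreasing, and $\sum w_j=\infty$.

Call $j$ *good* if $w_{j+2}\ge w_{j-1}/2$. For any other $j$ we have $w_{j+1}\le2(w_{j-1}-w_{j+2})$, and the right side is summable. Hence $\sum_{j\text{ good}}w_{j+1}=\infty$.

For large $j$, the ball $B_j$ lies in the annulus $r_{j-1}\le r\le r_{j+1}$, within a sector of angle $2br_j/\varphi(r_{j-1})$. If $j$ is good, its total absolute curvature is at most
$$\frac{2br_j\,\varphi'(r_{j+1})}{\varphi(r_{j-1})}\le\frac{2b\,\varphi(r_{j+2})}{\varphi(r_{j-1})}\le4b\Lambda^3.$$
Take $b=\varepsilon/(8\Lambda^3)$. By Lemma 1(b), (19) holds for all large good indices.

By convexity of the distance, the radial segment from $o$ to $y_i$ stays within $d(o,p)$ of $\gamma_i$. So, for large good $i>j$, the polar angles of $y_i$ and $y_j$ differ by at least
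$$\frac{c_0br_j}{2\varphi(r_{j+1})}=\frac{c_0b}{2\Lambda}\,w_{j+1}.$$
As before, this gives disjoint arcs of the unit circle with infinite total length, a contradiction.

*Proof of (b).* Put $A=8/\delta$. Choose $R\ge4$ with $\theta_\infty=A\int_R^\infty dr/\varphi<\pi/8$. In the sector $Q=\{r>0,\ |\theta|<\pi/4\}$, define
$$u=\theta-A\int_R^r\frac{dt}{\varphi(t)},\qquad D=\{\theta\ge0,\ u\le0\},\qquad\Gamma=\{\theta\ge0,\ u=0\}.$$
The set $D$ is closed in $S$ and has interior points. Its $1$-neighbourhood lies in $Q$. We construct $f$ so that the iterates cannot leave $D$.

Let $e_r,e_\theta$ be the polar orthonormal frame. The half-plane $P_\vartheta=\{\vartheta\le\theta\le\vartheta+\pi\}$ is convex and contains $o$. Let $n_\vartheta$ be the unit gradient of the signed distance to its boundary, oriented towards $P_\vartheta$. This field is jointly continuous in the point and in $\vartheta$, and it equals $e_\theta$ on the ray $\theta=\vartheta$.

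For $0\le\vartheta<\theta_\infty$, we have $\langle n_\vartheta,e_\theta\rangle>0$ on $Q\setminus P_\vartheta$. Indeed, the nearest point of $P_\vartheta$ then lies on that ray, and $\theta$ is strictly monotone along nonradial geodesics by Clairaut's relation.

Choose $0=\theta_0<\theta_1<\cdots$ tending to $\theta_\infty$, and put $\Gamma_j=\Gamma\cap\{\theta_{j-1}\le\theta\le\theta_j\}$. Take the partition so fine that, on $\Gamma_j$, the fields $n_{\theta_{j-1}},n_{\theta_j},n_{\theta_{j+1}}$ make angles less than $\delta/8$ with $e_\theta$. Choose $s_j\in(0,1)$ so that, on the closed $s_j$-neighbourhood $U_j$ of $\Gamma_j$:

- the same angle bounds hold;
- $\theta_{j-2}<\theta<\theta_{j+1}$, where $\theta_{-1}=-\pi/4$;
- $s_j\|\operatorname{Hess}r\|\le\delta/4$.

With $\chi(t)=\sqrt{1+t^2}-1$ and summable weights $\omega_j>0$, put
$$f=\sum_{j\ge1}\omega_j\,\chi\big(d(\cdot,P_{\theta_j})\big).$$
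This function is convex, Lipschitz, $C^1$ and nonnegative, and $f(o)=0$. Moreover, $\langle-\nabla f,e_\theta\rangle$ is nonnegative on $Q$ and positive on $D$.

On $U_j$, the terms with index at most $j-2$ vanish. The gradient of the term with index $j+1$ is bounded away from zero there. We can therefore choose the weights successively, decreasing so fast that for all $j$
$$\angle(-\nabla f,e_\theta)\le\delta/4\ \text{ on }U_j,\qquad4\sum_{i\ge j}\omega_i\le s_j.\tag{22}$$

Let $x=x^k\in D$ and $y=x^{k+1}$. The constraint in (16) is redundant for one objective. Since $\nabla f(x)\ne0$, we have $\ell=d(x,y)>0$. Let $e$ be the forward unit tangent at $y$ of the segment from $x$ to $y$. Varying $y$ backwards along this segment gives
$$-\langle\nabla f(y),e\rangle\ge(1-\delta)\,q(y,x)\ge\ell/4.$$
By convexity,
$$\ell\le4\|\nabla f(z)\|\quad\text{for every }z\text{ on the segment}.\tag{23}$$
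In particular, $\ell\le1$ and the segment lies in $Q$. The optimality condition at $y$ reads
$$e=\delta e_r-\nabla f(y)/q(y,x).\tag{24}$$
So $\langle e,e_\theta\rangle\ge0$, and $\theta$ is nondecreasing along the segment.

If $y\notin D$, then $u(y)>0$ and the segment meets some $\Gamma_j$ at a point $z$. Since $\|\nabla f(z)\|\le\sum_{i\ge j}\omega_i$, (22) and (23) place the whole segment in $U_j$. As $\|e-\delta e_r\|\le2$, (22) and (24) give $\langle e,e_r\rangle\ge\delta/2$. Hence $r'\ge\delta/4$ along the segment, and
$$u'\le(1-A\delta/4)/\varphi(r)<0.$$
This contradicts $u(x)\le0<u(y)$.

Thus a sequence starting in $D$ stays in $D$. By Proposition 1 it cannot converge, because $D$ is closed and contains no critical point of $f$. By Theorem 2 it goes to infinity. □

**Corollary 1.** *Let $0<\delta\le1/2$. In each of the following cases, there are a quasidistance of the form (3) and a Lipschitz convex function with a minimizer for which a sequence (16), with $\lambda_k=1$, goes to infinity.*

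(a) *$M$ is a Hadamard manifold containing a totally geodesic hyperbolic plane. Examples are the hyperbolic spaces of dimension at least two, and the positive definite matrices of order at least two with the affine-invariant metric.*

(b) *$M$ is a suitable complete manifold of any prescribed dimension $n\ge2$, with $\sec\ge-c/(r^2\log r)$ outside a compact set, for any prescribed $c>1$.*

*Proof.* (a) Let $\pi$ be the nearest-point projection onto the hyperbolic plane $S$. Define $f$ by the series above, using distances in $M$, and take $g=r\circ\pi$ in (3). Let $x\in S$ and $y\notin S$. Replacing $y$ by $\pi(y)$ does not increase $f$ and strictly decreases $q(y,x)$. So iterates starting in $S$ stay in $S$, and Theorem 5(b) applies.

(b) Take $1<c'<c$ and a convex $\varphi$ that equals $r$ near $0$ and $r(\log r)^{c'}$ for large $r$. The curvature of $S$ is asymptotic to $-c'/(r^2\log r)$, and $\int_1^\infty dr/\varphi<\infty$. Let $M$ be the product of $S$ and a flat $(n-2)$-torus, and pull $f$ and $r$ back from $S$. The iterates keep their torus coordinate, so Theorem 5(b) applies again. □

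## 7. Application to consumer demand

In the model of [15, Section 7], an agent has $m$ quasiconcave utilities $-F_i$ and incurs the cost $q(x^{k+1},x^k)$ when changing consumption. At each stage the agent may revise both the weights of the utilities and the resistance $\lambda_k$ to change.

Assume (A1)–(A4), nonnegative curvature, and the existence of a consumption $p$ at least as desirable as all those visited. Theorem 3 gives
$$\sum_kq(x^{k+1},x^k)\le\beta\,C(n,\beta/\alpha)\,d(x^0,p).$$
The agent therefore settles on a single habit. The bound on the total cost does not depend on the preferences, their number or their weights. Theorem 5(b) shows that in a hyperbolic consumption space, a slight bias in the costs can make the agent drift forever although an optimum exists.

## 8. Conclusions

– Under (A1)–(A5) of [15], the exact algorithm converges with finite length on every complete manifold. For the inexact algorithm we needed the additional hypotheses of Proposition 2, and Remark 1 shows that some restriction is necessary.

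– Without bounded sublevel sets, the geometry at infinity decides convergence. For surfaces, the critical lower curvature bound is $-1/(r^2\log r)$, the threshold that Milnor [12] found for conformal type.

– For $n\ge3$, we have only shown that the critical constant lies between $1/(n-1)$ and $1$. The constant $C(n,\kappa)$ comes from a compactness argument and is not explicit. Determining these two constants remains open.
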